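\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{xspace}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\maxop}{\textsc{Max Open $k$-Influence}\xspace}
\newcommand{\maxcl}{\textsc{Max Closed $k$-Influence}\xspace}
\newcommand{\ds}{\textsc{Dominating Set}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\fpt}{\mathsf{FPT}}
\newcommand{\wtwo}{\mathsf{W[2]}}
\DeclareMathOperator{\thr}{thr}

\begin{document}
\sloppy

\title{A Short Proof of the Parameterized Inapproximability of Maximizing the Spread of Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of choosing $k$ seeds in an $n$-vertex graph so as to activate as many vertices as possible, where a vertex turns active once its number of active neighbors reaches its threshold.
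Bazgan, Chopin, Nichterlein, and Sikora proved that, unless $\fpt=\wtwo$, no fpt-time algorithm with parameter~$k$ approximates this problem within $n^{1-\eps}$ for any $\eps>0$, even on bipartite graphs with majority thresholds or with thresholds at most two.
They used a separate construction for each type of thresholds.
We give a short, self-contained proof in which one graph and one argument cover both.
\end{abstract}

\section{Introduction}

Threshold processes are a standard model for the way an opinion or a fault travels through a network~\cite{FLLPS04,KKT03,Chen09}.
Some vertices, the \emph{seeds}, are active at the start, and any other vertex~$v$ joins them as soon as it has $\thr(v)$ active neighbors.
Kempe \textit{et al.}~\cite{KKT03} studied how to place $k$ seeds so that the process reaches as many vertices as possible.
For general propagation rules they showed that a ratio of $n^{1-\eps}$ is $\mathsf{NP}$-hard to achieve, and Lu \textit{et al.}~\cite{LZWFD11} obtained such a bound when no vertex needs more than two active neighbors.
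For the related task of activating the whole graph with few seeds, Chen~\cite{Chen09} proved hardness of approximation and Nichterlein \textit{et al.}~\cite{NNUW13} proved $\wtwo$-hardness.
Both results hold for \emph{majority thresholds}, $\thr(v)=\lceil\deg(v)/2\rceil$, and for thresholds at most two.

The main theorem of Bazgan \textit{et al.}~\cite[Section~3]{BCNS14} says that the maximization problem stays hard when approximation and fpt-time are allowed together.
Unless $\fpt=\wtwo$, it has no $n^{1-\eps}$-approximation in fpt-time with parameter~$k$, for either of these two types of thresholds, even on bipartite graphs.
Later, the same authors treated the number of activated vertices as the parameter, but only for unrestricted thresholds~\cite{BCNS14b}.
The only earlier proof of the theorem that we know is the original one.

That proof extends a basic reduction from \ds in two different ways.
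For majority thresholds it adds a stack of complete bipartite graphs, and balances the degrees with bundles of paths and three families of pendant vertices.
For thresholds at most two it adds layers of trees assembled from one-way gadgets.
Each extension has its own analysis, which must first rule out seeds in the various gadgets.

\paragraph{Our results}
We prove the whole theorem, under the same assumption $\fpt\neq\wtwo$, with one construction (Theorem~\ref{th:main}).
The only result used without proof is the $\wtwo$-hardness of \ds.
Two observations make the argument short.

First, a majority threshold \emph{is} at most two when the degree is at most four.
We build a graph in which the thresholds of the vertices of larger degree play no role, so the two cases become one and no degrees need balancing.

Second, nearly all of this graph consists of long disjoint paths, one for each vertex to be dominated, and a cycle that winds through them.
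In a no-instance one path stays inactive wherever the seeds are placed.
That path cuts the cycle into short arcs, and each seed can affect only one arc.
Both facts follow from the same elementary lemma, and no seed ever has to be moved.

Several ingredients are known.
The gap comes from attaching a large reward to a covering instance, as in~\cite{KKT03}.
Our valves are a trimmed form of the one-way gadget of Chen~\cite{Chen09}, also used in~\cite{BCNS14}.
Spending one extra seed to obtain majority thresholds appears in~\cite{NNUW13,BCNS14}.
The winding cycle is a variant of the one in the \emph{torus cordalis}, on which Flocchini \textit{et al.}~\cite{FLLPS04} studied majority processes.
Lemma~\ref{lem:resistant} is the basic property of the \emph{resistant subgraphs} of Zaker~\cite{Zaker12}.
Our contribution is the construction that combines them, and its analysis.

Section~\ref{sec:prelim} fixes the notation and proves the lemma on resistant sets.
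Section~\ref{sec:inapprox} contains the reduction and the theorem, and Section~\ref{sec:concl} concludes.

\section{Preliminaries \& Basic Observations}\label{sec:prelim}

\paragraph{Graph terminology}
We write $N[v]$ for the set formed by a vertex $v$ and its neighbors.
A set of vertices \emph{dominates} a graph $G$ if it meets every $N[v]$, and $\gamma(G)$ is the least size of such a set.
Multigraphs may have parallel edges, which are always counted separately, but no loops.
The \emph{subdivision} of a multigraph $H$ is obtained by placing a new vertex, a \emph{midpoint}, on every edge.
It is a simple bipartite graph in which the vertices of $H$ keep their degrees.

\paragraph{Parameterized complexity and approximation}
An algorithm runs in \emph{fpt-time} with parameter $k$ if it takes $f(k)\cdot|I|^{O(1)}$ steps on input $I$, for a computable function~$f$.
The \ds problem, to decide whether $\gamma(G)\le k$, is $\wtwo$-hard with parameter~$k$~\cite{DF99}.
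Hence it has no fpt-time algorithm unless $\fpt=\wtwo$.
An algorithm approximates a maximization problem \emph{within}~$r$ if its solution always has at least $1/r$ times the optimum value.

\paragraph{Problems definition}
An instance consists of a simple undirected graph on $n$ vertices, a positive integer $\thr(v)$ for each vertex $v$, and an integer~$k$.
Starting from a set $S$ of active seeds, each round activates the vertices $v$ that have at least $\thr(v)$ active neighbors.
Active vertices stay active.
Let $\sigma[S]$ be the final active set, and let $\sigma(S)=\sigma[S]\setminus S$.
Over all $S$ with $|S|\le k$, \maxcl maximizes $|\sigma[S]|$ and \maxop maximizes $|\sigma(S)|$.

\paragraph{Basic results}
Consider the subdivision of a multigraph $H$, with positive thresholds.
Call $X\subseteq V(H)$ \emph{resistant} if every $x\in X$ has fewer than $\thr(x)$ edges of $H$ that leave~$X$.
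Let $X^*$ consist of $X$ and the midpoints of the edges with both ends in~$X$.
Note that $X^*\cap Y^*=(X\cap Y)^*$.

\begin{lemma}\label{lem:resistant}
If $X$ is resistant and $X^*$ contains no seed, then no vertex of $X^*$ ever becomes active.
\end{lemma}

\begin{proof}
Each $x\in X$ has fewer than $\thr(x)$ neighbors outside $X^*$, and the midpoints in $X^*$ have none.
So no vertex of $X^*$ can be the first one activated.
\end{proof}

\section{Parameterized inapproximability}\label{sec:inapprox}

Let $(G_0,k_0)$ be an instance of \ds with $G_0$ nonempty.
To make room for one extra seed, let $G$ consist of two disjoint copies of $G_0$, and put $k=2k_0+1$.
Since $\gamma(G)=2\gamma(G_0)$, we have $\gamma(G)<k$ for a yes-instance and $\gamma(G)>k$ for a no-instance.
Write $V=\{1,\dots,p\}$ for the vertex set of $G$, so that $p\ge2$.
From now on, $N[\cdot]$ refers to~$G$.

\paragraph{The reduction}
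Given an integer $L\ge p$, we build a multigraph $H$ in three steps (see Figure~\ref{fig:reduction}).
\begin{enumerate}
\item For each $u\in V$, create a path $P_u$.
It begins with the \emph{head vertices} $h_{u,v}$, $v\in N[u]$, in any order, and continues with the \emph{tail vertices} $a_u^1,b_u^1,\dots,a_u^L,b_u^L$.

\item Add a vertex $w$ and, using new edges only, the cycle
\[
C:\quad w,\ \ a_1^1,b_1^1,\dots,a_p^1,b_p^1,\ \ a_1^2,b_1^2,\dots,a_p^2,b_p^2,\ \ \dots,\ \ a_1^L,b_1^L,\dots,a_p^L,b_p^L,\ \ w.
\]
The \emph{partners} $a_u^j$ and $b_u^j$ are now joined twice, once in $P_u$ and once in~$C$.

\item For each $v\in V$, add a \emph{selector} $s_v$.
Join every head vertex $h_{u,v}$ to $w$ and to a new vertex $c_{u,v}$, its \emph{valve}.
Join $c_{u,v}$ to $s_v$ by two parallel edges.
\end{enumerate}
Let $G'$ be the subdivision of $H$.
Give $w$ and the selectors \emph{arbitrary} positive thresholds.
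Give the midpoints threshold one, and all remaining vertices threshold two.

The midpoints have degree two, and the valves, head vertices, and tail vertices have degree three or four.
So all of them have their majority thresholds.
Depending on the choice at $w$ and the selectors, the bipartite graph $G'$ therefore has majority thresholds or has thresholds at most two.
Nothing below depends on this choice.

Let $B$ consist of the non-tail vertices of $H$ and the midpoints next to them.
Each of the at most $p^2$ head vertices contributes seven vertices to $B$: itself, its valve, and the midpoints of the four edges from step~3 and of the edge to its successor on its path.
What remains of $B$ is the selectors, $w$, and two midpoints on~$C$.
Every vertex outside $B$ is one of the $2pL$ tail vertices or a neighbor of one.
With $n=|V(G')|$, this gives
\begin{equation}\label{eq:size}
|B|\le 7p^2+p+3\le 9p^2
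\qquad\text{and}\qquad
L\le n\le |B|+10pL\le 20pL .
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[vx/.style={circle,draw,fill=white,inner sep=0pt,minimum size=6.5mm,font=\scriptsize}]
\node[vx] (s) at (0,0) {$s_v$};
\node[vx] (c) at (0,-1.1) {$c_{u,v}$};
\node[vx] (h) at (0,-2.2) {$h_{u,v}$};
\node[vx] (wl) at (0,-3.3) {$w$};
\draw (s) to[bend left=25] (c);
\draw (s) to[bend right=25] (c);
\draw (c) -- (h) -- (wl);
\draw (-0.8,-2.2) node[left] {$P_u$} -- (h) -- (0.8,-2.2);
\begin{scope}[xshift=0.5cm]
\foreach \y in {1,2,3} {
  \foreach \x in {1,2,3} {
    \node[vx] (a\y\x) at (2.5*\x,-1.1*\y) {$a_{\y}^{\x}$};
    \node[vx] (b\y\x) at (2.5*\x+1.1,-1.1*\y) {$b_{\y}^{\x}$};
    \draw[thick,densely dashed] (a\y\x) to[bend left=35] (b\y\x);
  }
  \draw (1.8,-1.1*\y) node[left] {$P_{\y}$} -- (a\y1) -- (b\y1) -- (a\y2) -- (b\y2) -- (a\y3) -- (b\y3);
}
\foreach \x in {1,2,3} {
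  \draw[thick,densely dashed] (b1\x) -- (a2\x);
  \draw[thick,densely dashed] (b2\x) -- (a3\x);
}
\draw[thick,densely dashed] (b31) -- (a12);
\draw[thick,densely dashed] (b32) -- (a13);
\node[vx] (w) at (2.5,0) {$w$};
\draw[thick,densely dashed] (w) -- (a11);
\draw[thick,densely dashed,rounded corners] (b33) -- (9.4,-3.3) -- (9.4,0) -- (w);
\end{scope}
\end{tikzpicture}
\caption{The multigraph $H$. Left: the edges added at a head vertex. Right: the tails of the paths (solid) and the cycle $C$ (dashed), drawn for three paths and $L=3$.}
\label{fig:reduction}
\end{figure}

\begin{lemma}\label{lem:gap}
The following holds in $G'$.
\begin{enumerate}
\item[(i)] If $\gamma(G)<k$, then $|\sigma(S)|\ge 2pL$ for some set $S$ of at most $k$ seeds.
\item[(ii)] If $\gamma(G)>k$, then $|\sigma[S]|<20p^2$ for every set $S$ of at most $k$ seeds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a dominating set $D$ with $|D|<k$, and let $S=\{w\}\cup\{s_v:v\in D\}$.
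Midpoints pass activation along, so a vertex of $H$ with threshold two becomes active once two of its edges lead to active vertices.
For $u\in V$, pick $v\in D\cap N[u]$.
Then $s_v$ activates $c_{u,v}$, which together with $w$ activates $h_{u,v}$.
Every head vertex is joined to $w$, so the activation spreads over the whole head of~$P_u$.
Now take the tail vertices in their order on~$C$.
Each has one edge to its predecessor on $C$ and another to its predecessor on its path, and each predecessor is $w$, a head vertex, or an earlier tail vertex.
By induction all $2pL$ tail vertices become active, and none of them is a seed.

\medskip
(ii) \emph{One path stays inactive.}
For $u\in V$, let
\[
F_u=V(P_u)\ \cup\ \{s_v : v\in N[u]\}\ \cup\ \{c_{t,v} : v\in N[u],\ t\in N[v]\}.
\]
No edge leaves $F_u$ at a selector.
At most one leaves at any other vertex: the edge to its head vertex for a valve, the edge to $w$ for a head vertex, and the edge of $C$ that does not lead to its partner for a tail vertex.
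So $F_u$ is resistant.

Say that $v\in V$ \emph{owns} the vertices of $V(P_v)^*$, the selector $s_v$, the valves $c_{t,v}$ with $t\in N[v]$, and the midpoints next to these valves.
No vertex of $G'$ has two owners, and every vertex of $F_u^*$ has an owner in $N[u]$.
The seeds have at most $k$ owners in total, too few to dominate~$G$.
We can therefore fix $u$ such that $F_u^*$ contains no seed.
By Lemma~\ref{lem:resistant}, $P_u$ stays inactive.

\emph{Each seed affects at most one arc.}
Deleting the vertices of $P_u$ cuts $C$ into $L$ disjoint \emph{arcs}, each with $2(p-1)$ tail vertices.
Let $A$ be the vertex set of an arc that does not contain~$w$.
A vertex of $A$ has at most four edges, and three of them stay in $F_u\cup A$: its two edges on $C$, and the edge of its path that leads to its partner.
So $F_u\cup A$ is resistant too.
For two different arcs, the sets $(F_u\cup A)^*$ meet exactly in $F_u^*$, which has no seed.
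Hence at most $k$ of these sets contain a seed.
By Lemma~\ref{lem:resistant}, all active tail vertices lie on the corresponding arcs or on the arc through~$w$.
As $k+1\le\gamma(G)\le p$, fewer than $2p^2$ tail vertices become active.

Finally, an active vertex outside $B\cup S$ is an active tail vertex or one of the at most four midpoints next to such a vertex.
Thus $|\sigma[S]|<9p^2+p+10p^2\le20p^2$.
\end{proof}

\paragraph{Inapproximability results}
It remains to choose~$L$.
The next theorem comprises both theorems of~\cite[Section~3]{BCNS14}.\footnote{The arXiv version of~\cite{BCNS14} prints $\eps\ge0$ in the statement for thresholds at most two. Its table of results has the intended $\eps>0$, and lists the ratio $n$ as achievable.}

\begin{theorem}\label{th:main}
Let $\eps>0$ and assume $\fpt\neq\wtwo$.
On bipartite graphs with majority thresholds, neither \maxcl nor \maxop has an $n^{1-\eps}$-approximation running in fpt-time with parameter~$k$.
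The same is true on bipartite graphs with thresholds at most two.
\end{theorem}

\begin{proof}
We may assume $\eps\le1$.
Suppose that such an algorithm exists for one of the two problems and one of the two types of thresholds.
Build $G'$ with thresholds of that type and with $L=(200p^2)^{\lceil1/\eps\rceil}$, which takes polynomial time.
Run the algorithm on $G'$ with budget $k=2k_0+1$, and compute the value of its output by simulating the process.

For a yes-instance, Lemma~\ref{lem:gap}(i) and~\eqref{eq:size} show that this value is at least
\[
\frac{2pL}{n^{1-\eps}}\ \ge\ \frac{n^{\eps}}{10}\ \ge\ \frac{L^{\eps}}{10}\ \ge\ 20p^2 .
\]
For a no-instance it is less than $20p^2$, by Lemma~\ref{lem:gap}(ii).
Both bounds hold for both problems, because $\sigma(S)\subseteq\sigma[S]$.
We have thus decided \ds in fpt-time, contrary to $\fpt\neq\wtwo$.
\end{proof}

Another choice of $L$ handles ratios that depend on $k$ alone, which are also considered in~\cite{BCNS14}.

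\begin{corollary}
Assume $\fpt\neq\wtwo$, and let $r\ge1$ be a computable function.
Then Theorem~\ref{th:main} also holds with $r(k)$ in place of $n^{1-\eps}$.
\end{corollary}

\begin{proof}
Repeat the proof with $L=10p\lceil r(k)\rceil$.
The construction takes fpt-time, and $2pL/r(k)\ge20p^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Assuming $\fpt\neq\wtwo$, one family of bipartite graphs shows that \maxop and \maxcl have no $n^{1-\eps}$-approximation in fpt-time, both for majority thresholds and for thresholds at most two.
These graphs are sparse: all vertices on one side have degree two, and only $w$ and the selectors can have degree above four.
The degrees of those vertices are unbounded, so our proof does not decide whether the result for majority thresholds extends to graphs of bounded degree.
The results of~\cite{BCNS14} on unanimity thresholds rest on other arguments and are not treated here.

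\end{document}
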